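# A short proof of the convergence theorem for general decomposition pursuit

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear inverse problem, sparse solution, general decomposition pursuit, restricted isometry property, error bound

## Abstract

Zhao, Sun, Liu and Yu proved that their general decomposition pursuit (GDP) algorithm converges when the restricted isometry constant $\delta_{4K}$ is below an explicit threshold and the subproblems are solved to a prescribed residual. We give a short, self-contained proof of this theorem, with the same hypotheses and constants. Only the last subproblem of each sweep is used, because its residual is already a residual of the full system. This bounds the error after a single iteration, so no contraction argument is needed. We also show that no underdetermined matrix of the form required by the theorem meets the threshold. Our direct proof does not use this fact, and the one-iteration bound on which it rests has satisfiable hypotheses.

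## 1. Introduction

Consider the recovery of a $K$-sparse signal $x^*\in\mathbb R^n$ from the data

$$y=Ax^*+\nu, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has fewer rows than columns and $\nu$ is noise. The GDP algorithm of Zhao, Sun, Liu and Yu [9] cuts $A$ into $p$ column blocks. Each iteration sweeps through the blocks, calling a sparse solver on each, and ends with two least-squares fits. The main result of [9], theorem 4.5 there, states that under a restricted isometry condition the error contracts at every iteration, up to terms due to the noise and the solver tolerance. Two lines of earlier work are relevant to its proof.

*Thresholding and pursuit.* The restricted isometry property (RIP) of Candès and Tao [2] underlies the analyses of compressive sampling matching pursuit [6], subspace pursuit [3] and hard thresholding pursuit (HTP) [4]. These analyses estimate the part of the signal missed by a selected support, and then the error of the least-squares fit on that support. Sharper estimates were obtained by Zhao and Luo [7]. Our two lemmas are versions of standard RIP estimates, and we prove both in full.

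*Decomposition methods.* The argument in [9] follows the pattern used by Zhao and Sun [8] for concatenations of orthogonal matrices. One selects the block with the largest error and estimates its interaction with the earlier and later blocks. In [9], the resulting recursion is carried through three applications of the golden-ratio thresholding inequality of [7] and two applications of a projection estimate. The contraction factor is then examined through the roots of a quadratic. Five lemmas are involved, three of them quoted from elsewhere. We know of no other proof of the theorem.

In this paper we dispense with the recursion. When the sweep reaches the last block, all the other blocks have been updated. The last solver output, joined to those updates, is therefore a vector $u$ with a controlled number of nonzeros and a small residual $y-Au$. The RIP bounds the largest entries of $u-x^*$, and the two least-squares fits turn this into an error bound for the next iterate. The accuracy of the previous iterate and of the first $p-1$ subproblems never enters.

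The paper makes three points. First, we bound the error after one iteration, assuming that $\delta_{4K}\leqslant 1/5$ and that the last solver output is sparse enough relative to $p$ and $\delta_{4K}$ (theorem 4.4). Second, the theorem of [9] follows by comparing constants (theorem 4.5). Third, the hypotheses of that theorem cannot hold simultaneously (proposition 4.7). The third point is by itself a formal proof of the theorem, but it says nothing about the algorithm, so we keep the direct proof independent of it.

## 2. Preliminaries

*Notation:* The $j$th entry of a vector $v$ is $v(j)$; numerical subscripts label blocks. A vector is $s$-sparse if its support $\operatorname{supp}(v)$ has at most $s$ elements. For an index set $T$ with complement $\overline T$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. We call $L$ a *leading $s$-set* of $v$ if $|L|=s$ and $|v(i)|\geqslant|v(j)|$ whenever $i\in L$ and $j\notin L$. We write $\mathcal L_s(v)$ for such a set, with ties broken arbitrarily, and put $\mathcal H_s(v)=v_{\mathcal L_s(v)}$.

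**Definition 2.1.** For $v=(v_1,\ldots,v_p)\in\mathbb R^n$ with blocks $v_i\in\mathbb R^{n_i}$, let

$$\|v\|_{[2K]}=\max_{|T|\leqslant 2K}\|v_T\|_2,\qquad \|v\|_{(p,\infty)}=\max_{1\leqslant i\leqslant p}\|v_i\|_2 .$$

The second norm is needed only to state the theorem of [9].

**Definition 2.2 [2].** The restricted isometry constant $\delta_t$ of $A$ is the least nonnegative number such that

$$(1-\delta_t)\|v\|_2^2\leqslant\|Av\|_2^2\leqslant(1+\delta_t)\|v\|_2^2\quad\text{for all $t$-sparse } v. \tag{2.1}$$

We abbreviate $\delta:=\delta_{4K}$. As in [9], we take $4K\leqslant m$, which is necessary for $\delta<1$. By (2.1), every principal submatrix of the symmetric matrix $A^TA-I$ of order at most $4K$ has spectral norm at most $\delta$. Hence

$$|\langle Av,Aw\rangle-\langle v,w\rangle|\leqslant\delta\|v\|_2\|w\|_2\quad\text{for all $2K$-sparse } v,w. \tag{2.2}$$

## 3. GDP

We recall the algorithm of [9]. Its data are $y$, the sparsity level $K$, an integer $\tau$ with $K\leqslant\tau\leqslant2K$, and a partition $A=[A_1,\ldots,A_p]$ with $A_i\in\mathbb R^{m\times n_i}$. Where [9] requires $m\ll n_i$, we assume only $m<n_i$.

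**S1** Choose an initial point $x^{(0)}=(x_1^{(0)},\ldots,x_p^{(0)})$ and set $k=0$.

**S2** For $i=1,\ldots,p$ in turn, form

$$\phi_i^{(k)}=y-\sum_{j<i}A_j\widetilde x_j^{(k)}-\sum_{j>i}A_jx_j^{(k)}. \tag{3.1}$$

Let $z_i^{(k)}$ be the output of an *inner solver* for the system $A_iz=\phi_i^{(k)}$, and put $\widetilde x_i^{(k)}=\mathcal H_K(z_i^{(k)})$.

**S3** With $\widetilde x^{(k)}=(\widetilde x_1^{(k)},\ldots,\widetilde x_p^{(k)})$, put

$$T^{(k)}=\mathcal L_\tau(\widetilde x^{(k)})\cup\mathcal L_{2K-\tau}\big(A^T(y-Ax^{(k)})\big).$$

Let $\widehat x^{(k)}$ minimize $\|y-Ax\|_2$ over the vectors supported in $T^{(k)}$.

**S4** Let $x^{(k+1)}$ minimize $\|y-Ax\|_2$ over the vectors supported in $S^{(k)}=\mathcal L_K(\widehat x^{(k)})$. Increase $k$ by one and return to S2.

A particular initial point and some stopping tests are proposed in [9]. Our estimates hold for every initial point and every iteration that is carried out, so these choices need not be specified.

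## 4. Analysis of algorithm

The theorem of [9] imposes the following requirement on the inner solver, for a tolerance $\epsilon\geqslant0$.

**Assumption 4.1.** Applied to an underdetermined system $Bz=b$ with $m$ rows and full row rank, the inner solver returns an $m$-sparse vector $z$ with $\|b-Bz\|_2\leqslant\epsilon$.

### 4.1. Analysis of one iteration

The first lemma uses the familiar device of cutting a vector into sparse pieces (see [1]), which also appears in [9, lemma 4.4]. It is a close relative of [6, corollary 3.4].

**Lemma 4.2.** *If $r$ is a positive integer and $v\in\mathbb R^n$ is $2Kr$-sparse, then*

$$(1-r\delta)\|v\|_{[2K]}\leqslant\sqrt{1+\delta}\,\|Av\|_2 .$$

**Proof.** We may assume $v\neq0$. Let $h=\mathcal H_{2K}(v)$, so that $\|h\|_2=\|v\|_{[2K]}$. Write $v$ as a sum of $r$ disjointly supported $2K$-sparse pieces. Each piece has norm at most $\|h\|_2$. Applying (2.2) to $h$ and each piece gives

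$$\|h\|_2^2=\langle h,v\rangle\leqslant\langle Ah,Av\rangle+r\delta\|h\|_2^2\leqslant\sqrt{1+\delta}\,\|h\|_2\|Av\|_2+r\delta\|h\|_2^2 .$$

Divide by $\|h\|_2$. □

The second lemma covers both S3 and S4. The estimate (4.1) in its proof comes from Foucart's analysis of HTP [4], and least-squares estimates of this kind go back to [3, 6].

**Lemma 4.3.** *Let $y=Ax^*+\nu$ with $x^*$ $K$-sparse, and let $\delta\leqslant1/5$. Suppose that $|T|\leqslant2K$ and that $T$ contains a leading $K$-set $L$ of a vector $u\in\mathbb R^n$. If $u^+$ minimizes $\|y-Ax\|_2$ over the vectors supported in $T$, then*

$$\|u^+-x^*\|_2^2\leqslant3\|u-x^*\|_{[2K]}^2+\tfrac54\|\nu\|_2^2 .$$

**Proof.** Put $S=\operatorname{supp}(x^*)$ and $e=u-x^*$. Since $L$ is leading and $|S\setminus L|\leqslant|L\setminus S|$, we have $\|u_{S\setminus L}\|_2\leqslant\|u_{L\setminus S}\|_2=\|e_{L\setminus S}\|_2$. Therefore

$$\|x^*_{\overline T}\|_2\leqslant\|x^*_{S\setminus L}\|_2\leqslant\|e_{S\setminus L}\|_2+\|e_{L\setminus S}\|_2\leqslant\sqrt2\,\|e\|_{[2K]}. \tag{4.1}$$

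Let $P$ be the orthogonal projector onto the span of the columns of $A$ indexed by $T$. Then $Au^+=Py$, so

$$A(u^+-x^*)=P\nu-(I-P)Ax^*_{\overline T}.$$

The two terms on the right are orthogonal, and $u^+-x^*$ is $3K$-sparse. By (2.1) and (4.1),

$$(1-\delta)\|u^+-x^*\|_2^2\leqslant\|\nu\|_2^2+2(1+\delta)\|e\|_{[2K]}^2 .$$

The claim follows from $\delta\leqslant1/5$. □

We now apply the lemmas to an iteration of GDP.

**Theorem 4.4.** *Let $y=Ax^*+\nu$ with $x^*$ $K$-sparse. Suppose that, in iteration $k$ of GDP, the last solver output $z_p^{(k)}$ is $s$-sparse and satisfies $\|\phi_p^{(k)}-A_pz_p^{(k)}\|_2\leqslant\epsilon$. Put $r=\lceil(pK+s)/(2K)\rceil$. If $\delta\leqslant1/5$ and $r\delta<1$, then*

$$\|x^{(k+1)}-x^*\|_2\leqslant\frac{4\sqrt{1+\delta}}{1-r\delta}\,(\|\nu\|_2+\epsilon). \tag{4.2}$$

**Proof.** Consider the result of the sweep just before its final thresholding,

$$u=\big(\widetilde x_1^{(k)},\ldots,\widetilde x_{p-1}^{(k)},z_p^{(k)}\big).$$

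By (3.1), $y-Au=\phi_p^{(k)}-A_pz_p^{(k)}$, and so $\|A(u-x^*)\|_2\leqslant\|\nu\|_2+\epsilon$. The vector $u-x^*$ has at most $(p-1)K+s+K\leqslant2Kr$ nonzero entries. Lemma 4.2 gives

$$\|u-x^*\|_{[2K]}\leqslant\beta:=\frac{\sqrt{1+\delta}}{1-r\delta}\,(\|\nu\|_2+\epsilon).$$

As $\tau\geqslant K$, the set $T^{(k)}$ contains a leading $K$-set $L$ of $\widetilde x^{(k)}$. This set is also leading for $u$. Indeed, let $\mu$ be the $K$th largest magnitude in $\widetilde x^{(k)}$. For $j\in L$ we have $|u(j)|\geqslant|\widetilde x^{(k)}(j)|\geqslant\mu$. For $j\notin L$, either $u(j)=\widetilde x^{(k)}(j)$, or the final thresholding discarded $u(j)$ in favour of $K$ entries of at least the same magnitude. In both cases $|u(j)|\leqslant\mu$.

Since $|T^{(k)}|\leqslant 2K$, lemma 4.3 applies to the pair $(u,T^{(k)})$. It also applies to $(\widehat x^{(k)},S^{(k)})$. Using $\|\nu\|_2\leqslant\beta$, we obtain

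$$\|x^{(k+1)}-x^*\|_2^2\leqslant3\|\widehat x^{(k)}-x^*\|_2^2+\tfrac54\|\nu\|_2^2\leqslant9\beta^2+5\|\nu\|_2^2\leqslant(4\beta)^2 .\qquad\square$$

### 4.2. Convergence of GDP

The next statement is the main theorem of [9], with the stronger estimate (4.5) added.

**Theorem 4.5.** *Let $A=[A_1,\ldots,A_p]$, where each $A_i\in\mathbb R^{m\times n_i}$ has full row rank and $m<n_i$. Let $y=Ax^*+\nu$ with $x^*$ $K$-sparse, and let the inner solver satisfy assumption 4.1. Put $\ell^*=(n-m(p-1))/K$ and $\omega=(\sqrt5+1)/2$, and suppose that*

$$\delta=\delta_{4K}<\frac1{2+\ell^*+\omega(p-1)(1+\omega^2\sqrt p)}. \tag{4.3}$$

*Then $\vartheta:=1-(1+\ell^*+(p-1)\omega)\delta$ is positive, and the iterates of GDP obey*

$$\|x^{(k+1)}-x^*\|_2\leqslant\eta\|x^{(k)}-x^*\|_{(p,\infty)}+C_1(\|\nu\|_2+\epsilon)+C_2\|A^T\nu\|_2, \tag{4.4}$$

*where*

$$\eta=\frac{\omega^3\sqrt p\,(p-1)\delta}{\vartheta(1-\delta^2)}<1,\qquad C_1=\frac{\omega^3\sqrt{p(1+\delta)}}{\vartheta(1-\delta^2)},\qquad C_2=\frac1{1-\delta}\left(\frac{\omega}{\sqrt{1-\delta^2}}+1\right).$$

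*These constants are positive, except that $\eta=0$ when $p=1$. In fact, for every $k\geqslant0$,*

$$\|x^{(k+1)}-x^*\|_2\leqslant\frac{4\sqrt{1+\delta}}{\vartheta}\,(\|\nu\|_2+\epsilon). \tag{4.5}$$

*In particular, the iterates converge to $x^*$ when $\nu=0$ and $\epsilon=0$.*

**Proof.** Condition (4.3) can be rewritten as

$$\omega^3\sqrt p\,(p-1)\delta<\vartheta-\delta .$$

Thus $0<\vartheta\leqslant1$, and $\eta<1$ because $\vartheta-\delta\leqslant\vartheta(1-\delta^2)$. The constants have the stated signs because $\delta>0$: the $n>m$ columns of $A$ cannot be orthonormal.

From $n\geqslant pm$ we get $\ell^*\geqslant m/K\geqslant4$, so $\delta<1/6$. By assumption 4.1 we may take $s=m$ in theorem 4.4. Then

$$r\leqslant1+\tfrac12(p+\ell^*)\leqslant p+\ell^*\leqslant1+\ell^*+(p-1)\omega,$$

and hence $1-r\delta\geqslant\vartheta>0$. Theorem 4.4 now gives (4.5). Since $4<2+\sqrt5=\omega^3$, the coefficient in (4.5) is at most $C_1$, and (4.4) follows. □

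The extension to signals that are not sparse [9, corollary 4.6] follows in the usual way.

**Corollary 4.6.** *Keep the hypotheses of theorem 4.5, but let $x^*\in\mathbb R^n$ be arbitrary. Then (4.4) and (4.5) hold with $x^*$ replaced by $\mathcal H_K(x^*)$ and $\nu$ replaced by $\overline\nu=\nu+A(x^*-\mathcal H_K(x^*))$.*

**Proof.** Apply theorem 4.5 to $y=A\mathcal H_K(x^*)+\overline\nu$. □

### 4.3. Scope of the RIP condition

The proof of the theorem is complete, and we turn to its hypotheses. Restricted isometry constants of underdetermined matrices are well known to be bounded away from zero (see [5, chapter 6]). Lemma 4.2 supplies a bound that is enough to rule out (4.3).

**Proposition 4.7.** *If $4K\leqslant m<n$, every $A\in\mathbb R^{m\times n}$ has $\delta_{4K}\geqslant K/m$. Consequently, no matrix satisfies the hypotheses of theorem 4.5.*

**Proof.** Any $m+1$ columns of $A$ are dependent, so $Av=0$ for some nonzero $(m+1)$-sparse $v$. Apply lemma 4.2 with $r=\lfloor m/(2K)\rfloor+1\leqslant m/K$. It gives $r\delta\geqslant1$, whence $\delta\geqslant K/m$. On the other hand, (4.3) and $n\geqslant pm$ require $\delta<1/\ell^*\leqslant K/m$. □

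**Remark 4.8.** The theorem of [9] is therefore true but vacuous. In particular, Gaussian matrices do not satisfy (4.3), contrary to [9, remark 4.7]. The difficulty is that the threshold in (4.3) itself depends on the dimensions.

Theorem 4.4 is not vacuous. For example, take $p=2$ or $p=3$ and an inner solver with $K$-sparse output, such as HTP; these choices are among those tested in [9]. Then $r=2$, and the only condition on $A$ is $\delta_{4K}\leqslant1/5$. A matrix with independent $\mathcal N(0,1/m)$ entries meets this condition with high probability once $m\geqslant CK\ln(en/K)$, where $C$ is an absolute constant [5, chapter 9]. For such a matrix, (4.2) yields

$$\|x^{(k+1)}-x^*\|_2\leqslant8\big(\|\nu\|_2+\|\phi_p^{(k)}-A_pz_p^{(k)}\|_2\big)$$

at every iteration. This bounds the error by the noise and a computable residual. It does not assert that the residual becomes small.

## 5. Conclusions

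The convergence theorem for GDP follows, with its original constants, from two elementary RIP estimates applied to the vector produced by the last subproblem of a sweep. Under the hypotheses of the theorem, the contraction term and the term $\|A^T\nu\|_2$ can both be dropped. Those hypotheses are never met, whereas the underlying one-iteration bound applies to standard random matrices when $p$ is small and the inner solver returns $K$-sparse vectors. Convergence of GDP under a satisfiable RIP condition is a separate question, which we have not addressed.
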